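# The Price of Risk Aversion in Dynamic Cost-Per-Action Mechanisms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cost-Per-Action (CPA) charging is often recommended for risk averse advertisers. Nazerzadeh, Saberi and Vohra gave a prior-free CPA mechanism that is asymptotically incentive compatible and asymptotically efficient, but their advertisers are risk neutral. We show that this assumption cannot be dropped, and we compute the cost of risk aversion.

We consider $n$ advertisers with i.i.d. utilities in $[0,1]$ and constant absolute risk aversion $\alpha>0$ toward the randomness of their own sales. If a mechanism receives only utility reports and is asymptotically incentive compatible at two levels of risk aversion, then its worst-case welfare loss is at least that of a uniform lottery. If $\alpha\le1$ is known, the optimal worst-case loss per period is $\Theta(\min\{1,n\alpha\})$. Among mechanisms whose loss vanishes on every instance as $\alpha\to0$, we find the exact optimal first-order loss on each instance. It is attained by an ex-post individually rational mechanism that pays no subsidies.

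**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Cost-Per-Action, Risk Aversion, Lower Bounds

## 1. INTRODUCTION

Under CPA charging, an advertiser learns what an impression earned before she pays for it. The publisher cannot see these earnings and must rely on her reports. Nazerzadeh, Saberi and Vohra [11] showed that this difficulty disappears in the long run. Their mechanism needs no prior, makes honest reporting almost optimal, and loses a vanishing fraction of the welfare. They name risk averse advertisers as natural users of CPA, yet the agents in their analysis maximize expected profit.

A small example shows that the difference matters. One advertiser earns $1$ from an impression with probability $0.9$, and $0$ otherwise. Her rival always earns $1/2$. The i.i.d. mechanism of [11] gives her $o(T)$ trial impressions in $T$ periods. With probability $e^{-o(T)}$ all of them fail, and honest reports then shut her out. If she has exponential utility with coefficient $\alpha\in(0,1]$, this event alone reduces the certainty equivalent of honesty to $o(T)$. By always reporting $1$ she secures at least $(0.4-\alpha/8)T-o(T)$.

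Can a better mechanism remove this incentive and remain asymptotically efficient? We prove that none can, and we determine how much efficiency has to be given up.

### 1.1 Model

We keep the i.i.d. environment of [11]. One item is allocated in each period, its recipient observes a utility in $[0,1]$, and she sends a report. The mechanism knows neither the distributions nor the horizon. We change the agents' objective: each has constant absolute risk aversion $\alpha$ toward her own utilities. The mechanism's coins and the rivals' utilities are still averaged out, as in [11].

We obtain three results for asymptotically incentive compatible mechanisms.

1. **Risk averse agents must be ranked as if they loved risk.** An agent's long-run share of the items must be monotone in $\frac1\alpha\ln E[e^{\alpha u}]$. Her own valuation of an item, in contrast, is $-\frac1\alpha\ln E[e^{-\alpha u}]$.

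2. **Utility reports alone cannot serve two risk attitudes.** A mechanism that works for two values of $\alpha$, however close, loses $1-1/n$ per period in the worst case. This is the loss of allocating at random.

3. **Known risk aversion has a price linear in $\alpha$.** For $0<\alpha\le1$, the optimal worst-case loss is $\Theta(\min\{1,n\alpha\})$. Among mechanisms that become efficient on every instance as $\alpha\to0$, the optimal loss on an instance with means $\mu_i$ and highest mean $\mu^*$ is
$$\alpha\sum_{i:\mu_i<\mu^*}(\mu^*-\mu_i)\sup_{\mu^*\le c\le 1}\frac{c-\mu^*}{\mathrm{kl}(\mu_i,c)}+o(\alpha),$$
where $\mathrm{kl}$ is the Bernoulli relative entropy.

The lower bounds require only that lying gain $o(T)$. They allow subsidies and do not use individual rationality. Our mechanism can also handle unknown coefficients up to a known bound $\alpha\le1$, provided that each agent declares her coefficient at the start.

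### 1.2 Related Work

Several papers continue the study of self-reported utilities with risk neutral agents. Kandasamy et al. [5] learn the VCG outcome and prove an essentially tight $T^{2/3}$ rate for their joint notion of regret. Ben Yahmed et al. [1] obtain logarithmic revenue regret when agents cannot overstate their rewards. Shen et al. [12] show, in their CPA model, that only trivial auctions are both exactly incentive compatible and ex-post individually rational. They recover positive results by relaxing incentives. Our obstruction survives the asymptotic relaxation and forces a loss linear in $T$. We know of no earlier bounds for prior-free CPA mechanisms with risk averse agents.

Dughmi and Peres [2] show that a principal can accommodate risk aversion without changing the allocation, by insuring the agents against her own coins. That method does not cover a risk that only the agent observes. Thomas and Worrall [14] study insurance against privately observed income, with a known distribution and no item to allocate.

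The closest technical work concerns bandits without incentives. Fan and Glynn [3] and Simchi-Levi et al. [13] show that low expected regret forces heavy regret tails. Their change of measure, which goes back to Lai and Robbins [7], is one ingredient of our Lemma 2. We combine it with incentive constraints that hold for arbitrary payments.

Our index is a variant of reward-biased maximum likelihood, due to Kumar and Becker [6] and developed for bandits by Liu et al. [8]. We use a bias linear in the number of items and add a correction for incentives. Running minima of indices appear in Weber's proof of the Gittins theorem [16], and our prices adapt those of Vickrey's multi-unit auction [15].

## 2. DEFINITIONS AND NOTATION

There are $n\ge2$ agents. The $k$-th item that agent $i$ receives gives her utility $u_{ik}$, drawn independently from a distribution $F_i$ on $[0,1]$ with mean $\mu_i>0$. We call $\mathbf F=(F_1,\dots,F_n)$ an *instance*. Its highest and second highest means are $\mu^*$ and $\gamma$. We write $\mu(G)$ for the mean of $G$, $\delta_v$ for the point mass at $v$, and $\mathrm{KL}$ for relative entropy.

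In each period the mechanism allocates one item, and the recipient reports a number in $[0,1]$. Allocations and payments depend on the reports and on the mechanism's coins. Let $N_i(T)$ be the number of items that agent $i$ receives by time $T$, and $P_i(T)$ her total payment. We assume that $P_i(T)$ is bounded for each fixed $T$. Her profit is
$$\Pi_i(T)=\sum_{k\le N_i(T)}u_{ik}-P_i(T).$$

The *background* $\omega$ of agent $i$ consists of the mechanism's coins and the other agents' utility sequences.

**Definition 1.** *Suppose the other agents are truthful. The value of a strategy to agent $i$, with risk aversion $\alpha>0$, is*
$$E_\omega\Big[-\frac1\alpha\ln E\big[e^{-\alpha\Pi_i(T)}\mid\omega\big]\Big].$$
*For $\alpha=0$ it is $E[\Pi_i(T)]$, as in [11].*

Section 5 explains why we condition on $\omega$. Let $U_i(T)$ be the value of truthful reporting, and $\widetilde U_i(T)$ the supremum over all strategies.

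**Individual Rationality:** A mechanism is *ex-post individually rational* if $P_i(T)$ never exceeds the sum of $i$'s reports up to time $T$. It is *subsidy-free* if $P_i(T)\ge0$ always.

**Incentive Compatibility:** A mechanism is *$\alpha$-IC* if $\widetilde U_i(T)-U_i(T)=o(U_i(T))$ for every instance and agent. It is *weakly $\alpha$-IC* if this difference is $o(T)$. A subsidy-free $\alpha$-IC mechanism is weakly $\alpha$-IC whenever it is ex-post individually rational, since then $0\le U_i(T)\le T$.

**Efficiency:** The loss per period under truthful reporting is
$$\mathrm{Loss}(\mathbf F)=\limsup_{T\to\infty}\frac1T\sum_i(\mu^*-\mu_i)E[N_i(T)].$$
The worst-case loss is $L=\sup_{\mathbf F}\mathrm{Loss}(\mathbf F)$. Asymptotic ex-ante efficiency on every instance, in the sense of [11], means $L=0$.

Finally, define
$$c_\alpha^-(F)=-\tfrac1\alpha\ln E_F[e^{-\alpha u}],\qquad c_\alpha^+(F)=\tfrac1\alpha\ln E_F[e^{\alpha u}],$$
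with $c_0^\pm(F)=\mu(F)$. We usually omit the subscript. Jensen's inequality and Hoeffding's lemma [4] give
$$\mu(F)-\alpha/8\le c^-(F)\le\mu(F)\le c^+(F)\le\mu(F)+\alpha/8.\tag{1}$$

## 3. NECESSARY CONDITIONS

Fix an agent $i$ and the distributions of her rivals. When she has distribution $G$ and everyone is truthful, write $x_T(G)=E[N_i(T)]/T$ and $p_T(G)=E[P_i(T)]/T$.

**Theorem 1.** *Let the mechanism be weakly $\alpha$-IC, with $\alpha\ge0$. If $c^+_\alpha(G)<c^+_\alpha(G')$, then $x_T(G)\le x_T(G')+o(1)$.*

The idea is that a risk averse agent evaluates her prospects as if her utilities were tilted downward. In that evaluation her honest reports are tilted as well. She can avoid this second effect by reporting from a prepared list, so the mechanism has to undo the tilt for her.

A *script* is a fixed sequence $r\in[0,1]^T$ whose entries she reports in order, whatever she observes. A script and a background determine her number of items $N(r,\omega)$ and her payment $P(r,\omega)$. Let
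$$V_T(c)=\sup_r\frac1T E\big[cN(r,\omega)-P(r,\omega)\big].$$
Truthful reports from $G$ form a random script that is independent of $\omega$. Hence, for all $c$ and $G$,
$$V_T(c)\ge c\,x_T(G)-p_T(G).\tag{2}$$

**Lemma 2.** *Let the mechanism be weakly $\alpha$-IC. If $\alpha>0$ and $\mathrm{KL}(G\|F)<\infty$, then*
$$V_T(c^-(F))\le\Big(\mu(G)+\frac{\mathrm{KL}(G\|F)}\alpha\Big)x_T(G)-p_T(G)+o(1).\tag{3}$$
*For $\alpha\ge0$ and every $G$,*
$$V_T(c^+(G))\le c^+(G)\,x_T(G)-p_T(G)+o(1).\tag{4}$$

*Proof.* Let the agent have distribution $F$. Under a script, her number of items is fixed given $\omega$, so the script has value $E[c^-(F)N-P]$. Therefore
$$TV_T(c^-(F))\le U_i(T)+o(T).$$
For $\alpha=0$, taking $F=G$ gives (4).

Now let $\alpha>0$, and let her be truthful. Given $\omega$, the count $N_i(T)$ is a bounded stopping time for her utility sequence, and $\Pi_i(T)$ is determined by the utilities up to that time. Put $\Lambda=\sum_{k\le N_i(T)}\ln\frac{dG}{dF}(u_{ik})$. A change of measure and Jensen's inequality give
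$$E_F[e^{-\alpha\Pi_i}\mid\omega]\ge E_G[e^{-\alpha\Pi_i-\Lambda}\mid\omega]\ge\exp\big(-E_G[\alpha\Pi_i+\Lambda\mid\omega]\big).$$
Thus $U_i(T)\le E_G[\Pi_i+\Lambda/\alpha]$, and Wald's identity yields (3).

For (4), take $dF=e^{\alpha(u-c^+(G))}dG$. Then $c^-(F)=c^+(G)$ and $\mathrm{KL}(G\|F)=\alpha(c^+(G)-\mu(G))$. □

*Proof of Theorem 1.* We use the standard monotonicity argument [10]. Write $c=c^+(G)$ and $c'=c^+(G')$. By (2) and (4),
$$c\,x_T(G')-p_T(G')\le c\,x_T(G)-p_T(G)+o(1),$$
$$c'x_T(G)-p_T(G)\le c'x_T(G')-p_T(G')+o(1).$$
Adding these gives $(c'-c)(x_T(G)-x_T(G'))\le o(1)$. □

### 3.1 Unknown Risk Aversion

Two different coefficients order the distributions differently. Only a constant share respects both orders.

**Theorem 3.** *Let $0\le\alpha'<\alpha$, and let the mechanism be both weakly $\alpha'$-IC and weakly $\alpha$-IC. Then $x_T(G)-x_T(G')\to0$ for all $G,G'$ with means in $(0,1)$. Consequently $L\ge1-1/n$.*

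*Proof.* Fix $v\in(0,1)$. By continuity, there is a nondegenerate Bernoulli distribution $Q$ with $c^+_{\alpha'}(Q)+c^+_\alpha(Q)=2v$. By the strict form of Jensen's inequality,
$$c^+_{\alpha'}(Q)<v<c^+_\alpha(Q).$$
Let $a$ and $b$ lie strictly between these two numbers. Theorem 1, applied first with $\alpha$ and then with $\alpha'$, gives
$$x_T(\delta_a)\le x_T(Q)+o(1)\le x_T(\delta_b)+o(1).$$
By symmetry, $x_T(\delta_a)-x_T(\delta_b)\to0$. Finitely many such neighborhoods cover any closed subinterval of $(0,1)$, so this holds for all $a,b\in(0,1)$.

If $\mu(G)\in(0,1)$, then $c^+_\alpha(G)\in(0,1)$. Theorem 1 places $x_T(G)$ between the shares of two such point masses, up to $o(1)$. This proves the first claim.

Now give every agent the distribution $\delta_\epsilon$. Some agent has share at most $1/n$ for infinitely many $T$. Changing her distribution to $\delta_{1-\epsilon}$ changes her share by $o(1)$. The new instance has loss at least $(1-2\epsilon)(1-1/n)$. Let $\epsilon\to0$. □

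The bound is attained by giving each item to a uniformly random agent for free.

### 3.2 Known Risk Aversion

We now let the mechanism depend on $\alpha$. Call a family of mechanisms, indexed by $\alpha$, *consistent* if $\mathrm{Loss}_\alpha(\mathbf F)\to0$ as $\alpha\to0$ for every $\mathbf F$. For agents with $\mu_i<\mu^*$, define
$$\kappa_i=\sup_{\mu^*\le c\le1}\frac{c-\mu^*}{\mathrm{kl}(\mu_i,c)},\qquad C(\mathbf F)=\sum_{i:\mu_i<\mu^*}(\mu^*-\mu_i)\kappa_i.$$

**Theorem 4.** *(a) For every $\alpha>0$, every weakly $\alpha$-IC mechanism has $L\ge\frac1{100}\min\{1,(n-1)\alpha\}$.*

*(b) Every consistent family of weakly $\alpha$-IC mechanisms satisfies, on every instance,*
$$\liminf_{\alpha\to0}\mathrm{Loss}_\alpha(\mathbf F)/\alpha\ge C(\mathbf F).$$

Both parts follow from the next lemma. An agent who looks weak must keep receiving items, at a rate proportional to the rent she would lose if she were strong and merely unlucky.

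**Lemma 5.** *Let the mechanism be weakly $\alpha$-IC, with $\alpha>0$. If $\mu(G)\le v\le1$ and $\mathrm{KL}(G\|F)<\infty$, then*
$$x_T(G)\,\mathrm{KL}(G\|F)\ge\alpha\,x_T(\delta_v)\,(c^-(F)-v)-o(1).$$

*Proof.* Apply (2) and (4) to $\delta_v$, and then (2) to $G$:
$$\begin{aligned}V_T(c^-(F))&\ge(c^-(F)-v)\,x_T(\delta_v)+V_T(v)-o(1)\\&\ge(c^-(F)-v)\,x_T(\delta_v)+\mu(G)x_T(G)-p_T(G)-o(1).\end{aligned}$$
Comparing with (3) proves the claim. □

*Proof of Theorem 4.* (a) We may assume $L\le1/10$. Give agent 1 the distribution $\delta_{0.3}$, and all others $G=\delta_{0.1}$. Fix $i\ge2$ and put $v=0.5$. If $i$ had distribution $\delta_v$, each item given to another agent would lose at least $0.2$. Hence $\liminf_T x_T(\delta_v)\ge1/2$.

Take $F=q\delta_{0.1}+(1-q)\delta_1$, so that $\mathrm{KL}(G\|F)=\ln(1/q)$.

- If $\alpha\le1$, let $q=1/4$. Then $c^-(F)\ge0.65$ by (1).
- If $\alpha>1$, let $q=16^{-\alpha}$. Then $E_F[e^{-\alpha u}]\le(e^{-0.1}/16+e^{-1})^\alpha$, so $c^-(F)\ge0.85$.

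In both cases Lemma 5 gives $\liminf_T x_T(G)\ge\min\{\alpha,1\}/20$. There are $n-1$ such agents, and each item they receive loses $0.2$.

(b) If $\mu^*=1$, then $C(\mathbf F)=0$. Otherwise, fix $i$ with $\mu_i<\mu^*$, and choose $0<a<\mu_i$ and $\mu^*<v<c<1$. Let $G$ and $F$ be Bernoulli with means $a$ and $c$. Let $\mathbf F'$ be the instance with $F_i$ replaced by $\delta_v$.

For small $\alpha$, (1) gives $c^+(G)<c^+(F_i)$. Theorem 1 and Lemma 5 then imply
$$\liminf_T\frac{x_T(F_i)}\alpha\ge\Big(1-\frac{\mathrm{Loss}_\alpha(\mathbf F')}{v-\mu^*}\Big)\frac{c-\alpha/8-v}{\mathrm{kl}(a,c)}.$$
Let $\alpha\to0$, and then let $a\uparrow\mu_i$ and $v\downarrow\mu^*$. Taking the supremum over $c$ gives $\kappa_i$. Multiply by $\mu^*-\mu_i$ and sum over $i$. □

**Remark 1.** The supremum of $C(\mathbf F)$ is $(n-1)/8$. Pinsker's inequality, $\mathrm{kl}(a,c)\ge2(a-c)^2$, bounds each term by $1/8$. This value is approached with $\mu^*=1/2$, $c=1-\mu_i$ and $\mu_i\uparrow1/2$. Thus each losing advertiser can cost the market about $\alpha/8$ per period, which is the risk premium of a fair coin.

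## 4. PROPOSED MECHANISM

Let $0<\alpha\le1$, and set
$$\theta=\alpha e^{2\alpha},\qquad\rho=\theta/8,\qquad g(x)=5\rho\,x^{-2/3}.$$
As Theorem 1 suggests, we summarize reports $r_1,\dots,r_k$ by their *score*
$$S(r_1,\dots,r_k)=\frac1\alpha\ln\Big(\frac1k\sum_{l\le k}e^{\alpha r_l}\Big)\in[0,1].$$
For $a\in[0,1]$ and $x\in(0,1]$, let
$$H(a,x)=\max_{0\le c\le1}\Big\{c-\frac x\theta\,\mathrm{kl}(a,c)\Big\},$$
and let $H(a,x)=a$ for $a>1$. The *index* of an agent with score $a$ and share $x$ is
$$J(a,x)=H(a+g(x),x)+g(x).$$
The function $H$ produces the exploration rate that Theorem 4 demands. The correction $g$ makes prices rise with the share quickly enough to limit the damage from an inaccurate score.

Clearly $H(a,x)\ge a$, and $H$ is nonincreasing in $x$. It is also nondecreasing in $a$. Indeed, for $a<a'$, any candidate $c$ satisfies either $c\le a'\le H(a',x)$ or $\mathrm{kl}(a',c)\le\mathrm{kl}(a,c)$. Pinsker's inequality gives $H(a,x)\le a+\rho/x$. Consequently,
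$$a+2g(x)\le J(a,x)\le a+2g(x)+\rho/x,\tag{5}$$
$$x\le z\ \text{ and }\ a+g(x)\ge a'+g(z)\quad\Longrightarrow\quad J(a,x)\ge J(a',z).\tag{6}$$
The conclusion of (6) is strict when $x<z$.

The score needed to match a bid $b$ at share $z$ is
$$\pi(b,z)=\inf\big(\{a\in[0,1]:J(a,z)\ge b\}\cup\{1\}\big).$$
It is nondecreasing in both arguments. Figure 1 describes the mechanism, which computes all bids on the agents' behalf.

> For $B=1,2,\dots$, run round $B$, using only reports from that round.
>
> **Explore.** Give each agent $j$ a total of $m+1$ free items, where $m=\lceil B^{5/6}\rceil$. Let $e_j$ be the score of her first $m$ reports. Call the last report $r_{j1}$.
>
> **Exploit.** Allocate $B$ items, one at a time. An agent $j$ who has won $k-1$ of them has the bid
> $$b_{jk}=\min_{l\le k}J(a_{jl},l/B),\qquad a_{jl}=S(r_{j1},\dots,r_{jl}).$$
> The highest bid wins, with ties broken in a fixed order. The winner's report becomes $r_{j,k+1}$.
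>
> **Bill.** For each agent $i$, let $\widehat\beta_1\le\dots\le\widehat\beta_B$ be the $B$ largest of the numbers $\widehat b_{jk}=J(e_j,k/B)$, over $j\ne i$ and $k\le B$. Put $\widehat\pi_k=\pi(\widehat\beta_k,k/B)$. If $i$ won $N$ items in the exploit phase, charge her
> $$\min\Big\{\sum_{k\le N}\widehat\pi_k,\ \sum_{k\le N}r_{ik}\Big\}.$$

**Figure 1: Mechanism $\mathcal R_\alpha$**

### 4.1 Incentives

In this subsection, asymptotic constants may depend on $n$, $\alpha$ and the instance.

**Theorem 6.** *For $0<\alpha\le1$, the mechanism $\mathcal R_\alpha$ is ex-post individually rational, subsidy-free and $\alpha$-IC. More precisely,*
$$\widetilde U_i(T)-U_i(T)=O(T^{7/8})\qquad\text{and}\qquad U_i(T)=\Omega(T^{11/12}),$$
*even if a deviating agent knows her background in advance.*

The proof has three steps. In each round the agent effectively faces a list of prices that she cannot influence. Lemma 7 shows that the mechanism buys a poor quantity for her only when one of her scores is far from her valuation. Lemma 8 shows that her bill follows the price list. Lemma 9 shows that inaccurate scores are rare enough even for a risk averse agent.

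Fix agent $i$, her background, and the history before round $B$, and let her rivals be truthful. All rival bids $b_{jk}$, $k\le B$, are then determined by the rivals' upcoming utilities, whether or not these bids are ever reached. Let $\beta_1\le\dots\le\beta_B$ be the $B$ largest of them, and put $\pi_k=\pi(\beta_k,k/B)$. These prices are nondecreasing and do not depend on her reports in the round.

Write $a_l=a_{il}$, and let $N$ be the number of exploit items she wins. Every agent's bids are nonincreasing, so each winning bid is at least each bid that never wins. Hence
$$b_{iN}\ge\beta_N\ \text{ if }N\ge1,\qquad b_{i,N+1}\le\beta_{N+1}\ \text{ if }N<B.\tag{7}$$
Put $c=c^-(F_i)$, which is positive, and define her *shortfall*
$$D=\max_{0\le M\le B}\sum_{k\le M}(c-\pi_k)-\sum_{k\le N}(c-\pi_k)\ \ge0.$$

**Lemma 7.** *For any reports of agent $i$,*
$$D\le1+\frac1\theta\max_{l\le\min\{N+1,B\}}l\,\mathrm{kl}(a_l,c).$$

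The proof is in Appendix A.

Let $\epsilon=B^{-1/4}$, and let $t_B=O(B^2)$ be the last period of round $B$. Call agent $j$ *regular for round $B$* if every run of $k$ consecutive terms of her utility sequence, with $B^{3/4}\le k\le B$ and starting position at most $t_B$, has score within $\epsilon$ of $c^+(F_j)$. Hoeffding's inequality and a union bound over $O(B^3)$ runs show that this fails with probability $O(B^3)e^{-\Omega(B^{1/4})}$. Whether all rivals of $i$ are regular depends only on $\omega$.

**Lemma 8.** *There are numbers $K_B\in[0,B]$, independent of the background and the history, with the following property. If $B$ is large and all rivals are regular, then for any reports of agent $i$,*
$$\big|\,cN-\mathrm{bill}-(K_B-D)\,\big|=O(B^{3/4}).$$

The proof is in Appendix B.

**Lemma 9.** *If the reports of agent $i$ are i.i.d. from the distribution $d\widetilde F=e^{-\alpha(u-c)}dF_i$, then $E[e^{\alpha D}]\le e^\alpha B(B+1)$.*

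*Proof.* Let $\phi(u)=(e^{\alpha u}-1)/(e^\alpha-1)$. Under $\widetilde F$ we have $E[e^{\alpha u}]=e^{\alpha c}$. Thus $\phi(a_l)$ is an average of $l$ i.i.d. variables in $[0,1]$ with mean $\phi(c)$. Moreover,
$$\mathrm{kl}(a,c)=\int_a^c\frac{t-a}{t(1-t)}\,dt,\qquad \mathrm{kl}(\phi(a),\phi(c))=\int_a^c\frac{(\phi(t)-\phi(a))\,\phi'(t)}{\phi(t)(1-\phi(t))}\,dt.$$
The function $\phi$ fixes $0$ and $1$, and $\phi'$ varies by a factor $e^\alpha$ on $[0,1]$. Comparing the integrands gives
$$\mathrm{kl}(\phi(a),\phi(c))\ge e^{-2\alpha}\,\mathrm{kl}(a,c)=\frac\alpha\theta\,\mathrm{kl}(a,c).$$

Next, an average $\bar X$ of $l$ i.i.d. variables in $[0,1]$ with mean $p$ satisfies $E[e^{l\,\mathrm{kl}(\bar X,p)}]\le l+1$; see Maurer [9]. Indeed, by convexity the expectation is largest for Bernoulli variables, and for these it is at most $\sum_{j=0}^l\binom lj(j/l)^j(1-j/l)^{l-j}\le l+1$.

Lemma 7 now gives $E[e^{\alpha D}]\le e^\alpha\sum_{l\le B}(l+1)$. □

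*Proof of Theorem 6.* Each bill lies between zero and the sum of the agent's reports in its round. This proves the first two properties.

Condition on $\omega$ and on the history before a round $B$ to which Lemma 8 applies. Let $Y$ be agent $i$'s profit in this round. Let $Z=\exp(-\alpha\sum(u-c))$, where the sum is over the utilities of the $m+1+N$ items that she receives in it. With $A_B=(m+1)c+K_B$, Lemma 8 gives
$$e^{-\alpha Y}=Z\,e^{\alpha D}\,e^{-\alpha A_B\pm O(B^{3/4})}.$$

Under any strategy, $Z$ is a mean-one martingale stopped at a bounded time. Since $D\ge0$, we get $E[Ze^{\alpha D}]\ge1$. Under the truthful strategy, $Z$ changes the law of her reports from $F_i$ to $\widetilde F$. Lemma 9 then gives $E[Ze^{\alpha D}]\le e^\alpha B(B+1)$.

By time $T$, exactly $R=\Theta(\sqrt T)$ rounds are complete. In any round $B$, finished or not, her profit is $O(B)$ in absolute value. Let $X(\omega)$ be the sum of the numbers $B$ to which Lemma 8 does not apply. Then $E[X]=O(1)$.

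Multiplying the conditional bounds over the rounds shows that every strategy satisfies
$$-\frac1\alpha\ln E[e^{-\alpha\Pi_i(T)}\mid\omega]\le\sum_{B\le R}A_B+O\big(R^{7/4}+X(\omega)\big).$$
For the truthful strategy, the left side is also at least $\sum_{B\le R}A_B-O(R^{7/4}+X(\omega))$. Take expectations over $\omega$, and note that $\sum_{B\le R}A_B=\Omega(R^{11/6})$. □

### 4.2 Efficiency and Revenue

**Theorem 10.** *For $0<\alpha\le1$, the mechanism $\mathcal R_\alpha$ has the following properties.*

*(a) $L\le\frac{\alpha e^{2\alpha}}8\big(n-1+10(n-1)^{2/3}\big)$.*

*(b) On every instance, $\lim_{\alpha\to0}\mathrm{Loss}_\alpha(\mathbf F)/\alpha=C(\mathbf F)$.*

*(c) Its long-run expected revenue per period is at least $\gamma-O(n\alpha\ln(2/\alpha))$, with an absolute constant.*

*Proof.* Explore phases, unfinished rounds, and rounds with an irregular agent occupy a vanishing expected fraction of the time. So consider a large round in which all agents are regular and $\epsilon\le\rho$.

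Every bid of an agent $j$ is at least $\mu_j+2\rho$. Indeed, by (5), her $l$-th index is at least $c^+(F_j)-\epsilon+10\rho$ when $l\ge B^{3/4}$. For smaller $l$ it is at least $2g(\epsilon)$, which tends to infinity with $B$.

Suppose that an agent $j$ with $\mu_j<\mu^*$ wins $xB\ge B^{3/4}$ items. (Smaller numbers are negligible.) Her last winning bid is at least some bid of a best agent. By (1), her score at that point is at most $\mu_j+2\rho$. Therefore
$$J(\mu_j+2\rho,x)\ge\mu^*+2\rho.\tag{8}$$

(a) By (5) and (8), $x(\mu^*-\mu_j)\le\rho+10\rho x^{1/3}$. Sum over at most $n-1$ agents, whose shares total at most $1$, and use the concavity of $x^{1/3}$.

(b) Fix $\kappa>\kappa_j$, and let $h(a)=\max_{0\le t\le1}\{t-\kappa\,\mathrm{kl}(a,t)\}$. The maximum is attained, so the definition of $\kappa_j$ gives $h(\mu_j)<\mu^*$. If $x\ge\kappa\theta$, then (8) implies
$$h\big(\mu_j+2\rho+g(\kappa\theta)\big)+g(\kappa\theta)\ge\mu^*.$$
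As $\alpha\to0$, both $\rho$ and $g(\kappa\theta)=O(\theta^{1/3})$ vanish. Also, $h$ is upper semicontinuous, because $\mathrm{kl}$ is lower semicontinuous on the compact square. The last inequality is therefore false for small $\alpha$, and so $x<\kappa\theta$.

Since $\theta/\alpha\to1$, we obtain $\limsup_{\alpha\to0}\mathrm{Loss}_\alpha(\mathbf F)/\alpha\le C(\mathbf F)$. The family is consistent by (a), so Theorem 4(b) gives the reverse inequality.

(c) Each agent has a rival whose $B$ bids are all at least $\gamma$. Hence $\beta_1\ge\gamma$, and (5) gives $\pi_k\ge\gamma-\min\{1,11\rho B/k\}$. Appendix B shows that her bill is $\sum_{k\le N}\pi_k$ up to $o(B)$. The revenue of the round is therefore at least
$$B\gamma-nB\int_0^1\min\{1,11\rho/z\}\,dz-o(B).\qquad\square$$

Since $L\le1$ always, Theorems 4(a) and 10(a) show that the optimal worst-case loss is $\Theta(\min\{1,n\alpha\})$ for $0<\alpha\le1$.

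### 4.3 Allowing Agents to Declare Their Risk Aversion

Theorem 3 concerns mechanisms that receive only utility reports. One more message avoids it. Suppose that agent $i$ has a private coefficient $\alpha_i\in[0,\alpha]$, where the bound $\alpha\in(0,1]$ is known. Let her declare a coefficient in this range at the start. Compute her scores with the declared coefficient, using the sample mean if it is $0$, and leave $J$ unchanged.

**Corollary 11.** *In the modified mechanism, declaring and reporting truthfully satisfies the conclusions of Theorem 6 for each agent's own coefficient. Parts (a) and (c) of Theorem 10 continue to hold.*

*Proof.* Her declaration affects neither her prices nor $K_B$. With $c=c^-_{\alpha_i}(F_i)$, Lemmas 7 and 8 hold for every declaration. Beyond Lemma 8, the bound on deviations used only $D\ge0$ and optional stopping.

For a truthful agent with $\alpha_i>0$, Lemma 9 holds because $\alpha_i/\theta\le e^{-2\alpha_i}$. For $\alpha_i=0$, Wald's identity replaces $Z$, and Lemma 7 gives $E[D]\le\theta^{-1}\ln E[e^{\theta D}]=O(\ln B)$. Finally, the proofs of (a) and (c) need only $\mu_j\le c^+_{\alpha_j}(F_j)\le\mu_j+\rho$. □

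## 5. DISCUSSION AND OPEN PROBLEMS

**Conditioning on the Background.** If the certainty equivalent also ranged over the mechanism's coins, weak incentive compatibility would be an empty requirement. Take any ex-post individually rational mechanism, even one that charges the full reports. With a small probability $\eta$, replace it by giving all items to one random agent for free. Every agent then earns nothing with probability at least $\eta/2$. No strategy is worth more than $\alpha^{-1}\ln(2/\eta)$, while honesty is worth at least zero. Definition 1 excludes this device.

The worst-case bounds in Theorems 3 and 4(a) use incentives only against rivals with constant utilities. For deterministic mechanisms, they therefore also hold under ordinary, unconditional exponential utility.

**Rare Backgrounds.** Theorem 6 controls the gain from lying on average over $\omega$. We do not know whether a subsidy-free, ex-post individually rational mechanism can attain $C(\mathbf F)$ when the gain must be small for every $\omega$.

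**Other Preferences.** Our lower bounds use a coefficient that stays fixed as $T$ grows, so that exponentially rare events matter. They do not address risk aversion that decreases to zero with wealth. Those preferences, and the Brownian environment of [11], are not treated here.

## APPENDIX

## A. PROOF OF LEMMA 7

We begin with two estimates. If $1\le k\le N$, then (7) gives $J(a_N,N/B)\ge\beta_k$. By (6), the score $(a_N+g(N/B)-g(k/B))^+$ has at least this index at share $k/B$. Hence
$$\pi_k\le\big(a_N+g(N/B)-g(k/B)\big)^+\qquad(k\le N).\tag{9}$$

Next, for $x,y\in(0,1]$, put $w=(y/x)^{1/3}$. Then
$$\int_x^y\big(g(x)-g(z)\big)dz=5\rho x^{1/3}(w-1)^2(w+2).$$
By Pinsker's inequality and the inequality of arithmetic and geometric means,
$$(y-x)(c-a)-\frac x\theta\mathrm{kl}(a,c)\le\frac{\rho(y-x)^2}x=\rho x(w-1)^2(w^2+w+1)^2.$$
Call the pair $(x,y)$ *close* if $x^{2/3}(w^2+w+1)^2\le5(w+2)$. For a close pair, the last two displays give
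$$\int_x^y\big(c-a-g(x)+g(z)\big)dz\le\frac x\theta\,\mathrm{kl}(a,c).\tag{10}$$
Every pair with $w\le2$ is close. If $w\le1$, the left side of the defining inequality is at most $9$. If $1\le w\le2$, then $x^{1/3}\le1/w$, so the left side is at most $(w+1+1/w)^2<15$.

Let $M$ be the number of prices $\pi_k$ that are smaller than $c$. It attains the maximum in the definition of $D$. If $N=M$, then $D=0$. There are two other cases.

**Case 1: $N>M$.** Put $x=N/B$, $y=(M+1)/B$ and $a=a_N$. For $k>M$ we have $\pi_k\ge c>0$, so the positive part in (9) can be dropped. Bounding the term $k=N$ by $1$, and using that $-g$ is increasing, we get
$$D=\sum_{k=M+1}^N(\pi_k-c)\le1+B\int_y^x\big(a-c+g(x)-g(z)\big)dz.$$
The pair is close because $y\le x$. By (10), $D\le1+N\,\mathrm{kl}(a_N,c)/\theta$.

**Case 2: $N<M$.** Let $b=\beta_{N+1}$. By (7), some $l\le N+1$ satisfies $J(a_l,l/B)\le b$. Put $x=l/B$, $y=M/B$, $a=a_l$ and $q_k=\pi(b,k/B)$. We have $q_k\le\pi_M<c$ for $k\le M$, and $q_k\le\pi_k$ for $k>N$. Therefore
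$$D=\sum_{k=N+1}^M(c-\pi_k)\le1+\sum_{k=l+1}^M(c-q_k).$$

Fix $l<k\le M$ and let $z=k/B$. Since $q_k<1$, it is an infimum of scores $a'$ with $J(a',z)\ge b\ge J(a,x)$. By the strict form of (6), each such score satisfies $a'+g(z)>a+g(x)$. By (5) and the definition of $H$, it also satisfies
$$a'+2g(z)+\rho/z\ge J(a,x)\ge c-\frac x\theta\mathrm{kl}(a,c)+g(x).$$
These two facts give
$$c-q_k\le c-a-g(x)+g(z),\tag{11}$$
$$c-q_k\le\frac x\theta\mathrm{kl}(a,c)-\big(g(x)-2g(z)-\rho/z\big).\tag{12}$$
Both right sides decrease in $z$, so their sums over $k$ are at most $B$ times their integrals over $[x,y]$.

If $(x,y)$ is close, then (10) and (11) give $D\le1+l\,\mathrm{kl}(a_l,c)/\theta$.

Otherwise $w>2$ and $x^{1/3}>\sqrt{20}/(w^2+w+1)$. Since $(w^2+w-5)/(w^2+w+1)\ge1/7$ and $\ln w\le w-1$,
$$\begin{aligned}\int_x^y\big(g(x)-2g(z)-\rho/z\big)dz&=5\rho x^{1/3}(w-1)(w^2+w-5)-3\rho\ln w\\&\ge\rho(w-1)\Big(\frac{5\sqrt{20}}7-3\Big)\ge0.\end{aligned}$$
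As $y-x\le1$, inequality (12) gives the same bound on $D$. □

## B. PROOF OF LEMMA 8

**The estimated prices are accurate.** Let $s=\lceil(1+1/\rho)B^{3/4}\rceil$. We claim that, for each rival $j$ and each $k\le B-s$,
$$b_{j,k+s}\le\widehat b_{jk}\qquad\text{and}\qquad\widehat b_{j,k+s}\le b_{jk}.\tag{13}$$
Regularity gives $|a_{jl}-e_j|\le2\epsilon$ for $l\ge B^{3/4}$. Since $|g'|\ge10\rho/3$ on $(0,1]$, we have $g(l/B)-g((k+s)/B)\ge2\epsilon$ for all $l\le k$. Thus (6) gives $J(a_{j,k+s},(k+s)/B)\le J(e_j,k/B)$, which implies the first inequality.

For the second, we need $J(a_{jl},l/B)\ge J(e_j,(k+s)/B)$ for every $l\le k$. When $l\ge B^{3/4}$, this follows from (6) in the same way. When $l<B^{3/4}$, we have $k+s\ge2l$, and so for large $B$,
$$g(l/B)-g((k+s)/B)\ge(1-2^{-2/3})\,g(\epsilon)\ge1.$$
Again (6) applies. This proves (13).

By (13), the numbers of true and estimated rival bids at or above any level differ by at most $ns$. Hence $\beta_k\le\widehat\beta_{k+ns}$ and $\widehat\beta_k\le\beta_{k+ns}$ whenever $k+ns\le B$. By the monotonicity of $\pi$, the prices $\pi_k$ and $\widehat\pi_k$ satisfy the same inequalities. All prices lie in $[0,1]$, so
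$$\Big|\sum_{k\le M}\pi_k-\sum_{k\le M}\widehat\pi_k\Big|\le ns\qquad\text{for all }M\le B.\tag{14}$$

**The cap on the bill has little effect.** Suppose $N\ge1$, and let $\bar r$ be the mean of $r_{i1},\dots,r_{iN}$. By (1), $a_N-\bar r\le\alpha/8$. Also $e^{\alpha r}\le1+2\alpha r$ for $\alpha,r\in[0,1]$, so $a_N\le2\bar r$. Thus
$$a_N-\bar r\le\tfrac12\min\{a_N,\alpha/4\}.$$
By (9), $\pi_k\le a_N$ for all $k\le N$. For $k\le N/2$,
$$g(k/B)-g(N/B)\ge5\rho(2^{2/3}-1)\ge\alpha/4,$$
so (9) gives $\pi_k\le a_N-\min\{a_N,\alpha/4\}$. Summing these bounds gives $\sum_{k\le N}\pi_k\le N\bar r+1$. Together with (14), this shows that
$$\Big|\,\mathrm{bill}-\sum_{k\le N}\pi_k\Big|\le ns+1.\tag{15}$$
For $N=0$ the bill is zero, and (15) is immediate.

**The best attainable profit is nearly deterministic.** Define prices $\bar\pi_k$ in the same way as $\widehat\pi_k$, with each $e_j$ replaced by $c^+(F_j)$. Let
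$$K_B=\max_{0\le M\le B}\sum_{k\le M}(c-\bar\pi_k).$$
This number lies in $[0,B]$ and depends on neither the background nor the history. The proof of (14) applies equally to $\bar\pi_k$, so $K_B$ is within $ns$ of $\max_M\sum_{k\le M}(c-\pi_k)$. By (15) and the definition of $D$,
$$|\,cN-\mathrm{bill}-(K_B-D)\,|\le2ns+1=O(B^{3/4}).\qquad\square$$
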